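# Learning Beyond Monotonicity from Partial Examples

Claude

*Autonomous unpublished manuscript*

This paper extends the main positive result of the chapter *Inductive Learning from Partial Examples*, whose statements we cite by their numbers 7.x. Theorem 7.11 says that a learnable class of monotone functions remains learnable under every masking process. We fix the model in Section 1. In Section 2 we extend that theorem to functions that become monotone after $k$ *unknown* attributes are negated. The running time is $O(\log 1/\epsilon)^k$ times a polynomial, so learning is efficient up to $k=O(\log n/\log\log n)$. Trying all sets of $k$ attributes is efficient only for constant $k$.

In Section 3 we will see that this range is nearly the largest possible: if 3-SAT requires nearly exponential time, then $k=(\log n)^{1+\gamma}$ is too many, even for halfspaces and arbitrary hypotheses. The same reduction shows that Theorem 7.12, which asserts that all halfspaces are learnable, is false unless NP = RP, and we locate the error in its proof. In Section 4, assuming that random formulas are hard to refute, we characterize the learnable classes that are closed under conjunction. This answers the chapter's open question on read-once CNF in the negative. Finally, Section 5 considers attributes whose influence has no fixed direction.

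## 1 Observations and completions.

We use the model of Definitions 7.2–7.4, writing the label separately from the $n$ other attributes. Logarithms are to base 2.

**Definition 1.1 (Observations and conflicts)** Fix a target $c:\{0,1\}^n\to\{0,1\}$, a distribution $D$, and a masking process. Drawing $x$ from $D$ and masking $(x,c(x))$ gives an *observation* $(\rho,b)\in\{0,1,*\}^n\times\{0,1,*\}$. The choice of hidden entries may depend arbitrarily on $x$. We write $P$ for the distribution of observations, $S(\rho)$ for the set of hidden attributes, and $Q(\rho)$ for the subcube of worlds consistent with $\rho$.

A function $h$ *conflicts* with $(\rho,b)$ if $b\ne *$ and $h(x)\neq b$ for every $x\in Q(\rho)$. Its *conflict rate* is the probability of a conflict under $P$. A class is *efficiently consistently learnable* if an algorithm running in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$ attains conflict rate at most $\epsilon$ with probability $1-\delta$, for every target in the class, every $D$, and every masking process.

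Hypotheses are arbitrary Boolean circuits, and *PAC-learnable* means efficiently learnable by such hypotheses from complete examples.

Any distribution on pairs $(\rho,b)$ with $b\in c(Q(\rho))$ arises as $P$ for some $D$ and some masking process. Indeed, attach to each pair a world of $Q(\rho)$ with label $b$, and mask each world according to the conditional distribution of the pair (compare Exercise 7.3). We may therefore describe observations simply as labeled subcubes.

**Definition 1.2 (Negated attributes and completions)** A function has *at most $k$ negated attributes* if, for some $N\subseteq[n]$ with $|N|\le k$, it is nonincreasing in each attribute of $N$ and nondecreasing in every other attribute. For $A\subseteq[n]$ and $b\ne *$, the *completion* $\pi_A(\rho,b)\in Q(\rho)$ sets the hidden attributes in $A$ to $1-b$, and the other hidden attributes to $b$.

For such a function and set $N$, every labeled observation satisfies
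$$c(\pi_N(\rho,b))=b. \tag{1}$$
This is because $\pi_N(\rho,1)$ maximizes $c$ on $Q(\rho)$, and $\pi_N(\rho,0)$ minimizes it. The chapter's Completion Algorithm uses $\pi_\emptyset$.

**Example 1.1:** Let $c=[x_1+x_2-x_3\ge1]$, and suppose we observe $(1,*,*)$ with label 0. The completion $\pi_\emptyset$ gives $(1,0,0)$, whose true label is 1. The completion $\pi_{\{3\}}$ gives $(1,0,1)$, whose true label is 0.

## 2 Learning with few negated attributes.

Given a parameter $d$, call an observation *small* if $b\neq *$ and $|S(\rho)|\le d$. We first show that it suffices to handle small observations, for $d$ logarithmic in $1/\epsilon$. Flipping a hypothesis on a sparse random set makes it abstain on most large subcubes, which Definition 7.4 permits.

**Lemma 2.1 (Large Subcubes)** *Let $d=2\lceil\log(8/\epsilon)\rceil$. Suppose that, with probability at most $\epsilon/4$, an observation is small and conflicts with $g$. Then in time $\mathrm{poly}(n,|g|,1/\epsilon,\log(1/\delta))$ we can find, with probability $1-\delta$, a hypothesis of conflict rate at most $\epsilon$.*

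**Proof** Put $q=2^{-d/2}\le\epsilon/8$. Choose a uniformly random affine map $F:\mathbb F_2^n\to\mathbb F_2^{d/2}$, and let $h(x)=g(x)\oplus[F(x)=0]$. The events $F(x)=0$ have probability $q$ and are pairwise independent.

A small observation that does not conflict with $g$ contains a point at which $g=b$. That point is flipped with probability $q$.

For a labeled observation that is not small, let $Z$ count the points of $Q(\rho)$ at which $h=b$. Each point is counted with probability at least $q$, so $\mathbb E Z\ge q2^d=1/q$. Pairwise independence gives $\mathrm{Var}\,Z\le\mathbb EZ$, and hence $\Pr[Z=0]\le q$ by Chebyshev's inequality.

These two kinds of observation thus contribute at most $\epsilon/8$ to the expected conflict rate. By Markov's inequality, the total conflict rate is at most $\epsilon/2$ with probability at least $1/2$. Draw $\lceil\log(2/\delta)\rceil$ independent maps, estimate all their conflict rates to within $\epsilon/4$ with confidence $1-\delta/2$, and keep the best. □

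The rest of the argument uses only a weak form of (1).

**Definition 2.2** A set $N$ *orients* $P$ if $c(\pi_N(\rho,b))=b$ for every small observation in the support of $P$.

Fix a PAC-learnable class containing $c$, and a set $N$ that orients $P$. Suppose we have found a subset $A$ of $N$. If a set $J$ contains the rest of $N$, then we can correctly complete every small observation that hides nothing in $J$. Accordingly, let $E_J$ be the event that the observation is small and $S(\rho)\cap J=\emptyset$, and define
$$\mathrm{loss}_{A,J}(g)=\Pr_P\big[E_J\text{ and }g(\pi_A(\rho,b))\ne b\big].$$

**Lemma 2.3** *For $\eta>0$ and $\delta'\le1/10$, there is a procedure $\mathrm{Fit}(A,J)$ that runs in time $\mathrm{poly}(n,1/\eta,\log(1/\delta'))$ and either fails or returns a circuit of size $\mathrm{poly}(n,1/\eta)$, such that:*

1. *for all $A$ and $J$, it returns a circuit with $\mathrm{loss}_{A,J}>\eta$ with probability at most $\delta'$;*
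2. *if $A\subseteq N\subseteq A\cup J$, it returns a circuit with probability at least $1/2$.*

**Proof** Let $m$ be the PAC learner's sample size for error $\eta/2$ and confidence $9/10$. Draw $\lceil20m/\eta\rceil$ observations. Complete the first $m$ that lie in $E_J$ using $\pi_A$, and run the learner on them to obtain $g$. If there are too few, or the learner produces no circuit within its time bound, take $g\equiv0$. Using fresh observations, estimate $\mathrm{loss}_{A,J}(g)$ to within $\eta/4$ with confidence $1-\delta'$. Return $g$ if the estimate is at most $3\eta/4$, and fail otherwise. This gives the first property.

For the second, $\pi_A$ and $\pi_N$ agree on $E_J$, so the completed examples are independent draws from a fixed distribution, labeled by $c$. If $P(E_J)<\eta/2$, every $g$ has loss at most $\eta/2$. Otherwise the expected wait for $m$ examples is at most $2m/\eta$, so we obtain enough with probability at least $9/10$. In either case, the loss is at most $\eta/2$ with probability at least $8/10$. Hence a circuit is returned with probability at least $7/10$. □

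A hypothesis returned by Fit carries no guarantee on observations that hide part of $J$. We will therefore collect many sets $J$, such that each attribute belongs to less than a $1/(2d)$ fraction of them, and take a vote. To find these sets we keep weights on the *attributes*, and repeatedly look for a light set on which Fit succeeds. If we cannot find one, then $N\setminus A$ is probably heavy, and we can discover one of its members by sampling from the weights.

```
Input: A set A of attributes, a budget r, and access to P.
Output: A hypothesis, or failure.
begin
  T := 8d⌈log(2n)⌉;  W_i := 1 for every attribute i
  for t = 1, ..., T do
    μ := the distribution on attributes proportional to W
    repeat up to ⌈4 (16d)^r ln(10T)⌉ times
      draw J, including each attribute independently with probability 1/(16d)
      if μ(J) ≤ 1/(4d) and Fit(A, J) returns a circuit g then
        J_t := J;  g_t := g;  double W_i for every i in J
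        go to the next round
    // Every trial failed: the search has stalled
    if r > 0 then
      repeat 16d times
        draw i from μ
        if Search(A ∪ {i}, r − 1) returns a hypothesis then return it
    return failure
  end
  return the majority vote of g_1, ..., g_T
end
```
**Algorithm 1:** Search$(A,r)$, the Voting Completion Algorithm

**Theorem 2.4 (Learning from Small Observations)** *Let $C$ be PAC-learnable, $c\in C$, $d\ge1$, and $k\le n$. Suppose that some set of at most $k$ attributes orients $P$. Given $d$ and $k$, in time*
$$(16d)^k\cdot\mathrm{poly}(n,d,1/\epsilon,\log(1/\delta))$$
*we can find, with probability $1-\delta$, a circuit $g$ such that the probability of drawing a small observation that conflicts with $g$ is at most $\epsilon$.*

**Proof** We run Search$(\emptyset,k)$ up to $L=\lceil\log(2/\delta)\rceil$ times, with $\eta=\epsilon/T$, and output the first hypothesis returned.

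*Running time.* One run makes at most $(16d)^j$ calls at depth $j$. Each performs at most $5T(16d)^{k-j}\ln(10T)$ trials. A run therefore has at most
$$B=5(k+1)T(16d)^k\ln(10T)$$
trials. Set $\delta'=\delta/(10BL)$. Since $\log(1/\delta')$ is polynomially bounded, the running time is as stated. With probability at least $1-\delta/10$, every circuit returned by Fit has loss at most $\eta$.

*A returned hypothesis is correct.* Assume this last event, and consider a call that completes all $T$ rounds. Let $n_i$ count the rounds with $i\in J_t$. Round $t$ multiplies the total weight by $1+\mu(J_t)$, so $2^{n_i}\le n(1+1/(4d))^T$. Since $\log e<3/2$,
$$n_i\le\log n+\frac{T\log e}{4d}<\frac{T}{8d}+\frac{3T}{8d}=\frac T{2d}.$$
Every set of at most $d$ attributes is thus disjoint from more than half of the sets $J_t$.

The $T$ loss events have total probability at most $T\eta=\epsilon$. Take a small observation outside all of them, and let $x=\pi_A(\rho,b)$. This point is the same in every round. We have $g_t(x)=b$ whenever $S(\rho)\cap J_t=\emptyset$, so the majority vote at $x$ is $b$. There is therefore no conflict.

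*A hypothesis is returned.* Let $N$ orient $P$, with $|N|\le k$. Call $(A,r)$ *good* if $A\subseteq N$ and $|N\setminus A|\le r$. We show by induction on $r$ that a good call returns a hypothesis with probability at least $1/2$.

Put $U=N\setminus A$, and consider a round that begins with $\mu(U)\le1/(8d)$. In each trial, $U\subseteq J$ with probability at least $(16d)^{-r}$. Independently, $\mu(J\setminus U)\le1/(8d)$ with probability at least $1/2$, by Markov's inequality. When both occur, $\mu(J)\le1/(4d)$, and Fit succeeds with probability at least $1/2$. Each trial thus succeeds with probability at least $(16d)^{-r}/4$, and the round stalls with probability at most $1/(10T)$.

Consequently, with probability at least $9/10$, the call either completes all its rounds or stalls with $\mu(U)>1/(8d)$. The second outcome requires $U\ne\emptyset$, so it is impossible for $r=0$. If it occurs, each recursive call is good with probability greater than $1/(8d)$. By induction, each then succeeds with probability at least $1/(16d)$, independently of the others. The overall success probability is at least $\frac9{10}(1-1/e)>\frac12$.

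The pair $(\emptyset,k)$ is good, so all $L$ runs fail with probability at most $\delta/2$. □

Our extension of Theorem 7.11 follows.

**Theorem 2.5 (Learnability with Few Negated Attributes)** *Let $C$ be a PAC-learnable class whose members have at most $k$ negated attributes, at unknown positions. Then $C$ is consistently learnable, for every distribution and every masking process, in time*
$$\big(32\lceil\log(8/\epsilon)\rceil\big)^k\cdot\mathrm{poly}(n,1/\epsilon,\log(1/\delta)).$$
*In particular, it is efficiently consistently learnable when $k=O(\log n/\log\log n)$. Polynomial time also suffices for $k=O(\log n)$ if $\epsilon$ is fixed, or if the number of hidden attributes per observation is bounded by a constant.*

**Proof** By (1), the negated attributes orient $P$ for every $d$. Apply Theorem 2.4 with $d=2\lceil\log(8/\epsilon)\rceil$ and error $\epsilon/4$, and then Lemma 2.1, allowing each a failure probability of $\delta/2$.

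For $k\ge1$ we have $(d/k)^k\le e^d$, so $(16d)^k\le(16k)^ke^d$. Here $e^d$ is polynomial in $1/\epsilon$, and $(16k)^k$ is polynomial in $n$ when $k=O(\log n/\log\log n)$. If $\epsilon$ is fixed, then $d$ is constant. If the number of hidden attributes is bounded, apply Theorem 2.4 alone with that bound as $d$. □

The theorem covers halfspaces with $k$ negative weights, and read-once CNF or DNF formulas of constant width with $k$ negative literals.

Only the running time need be exponential in $k$. The hypotheses have size $\mathrm{poly}(n,1/\epsilon)$, independently of $k$ and $\delta$. By Hoeffding's inequality and a union bound, one sample of size $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ estimates all their conflict rates to within $\epsilon/2$. We can then run the algorithm, with error $\epsilon/2$, on the uniform distribution over that sample.

The use of improper hypotheses matters here. Given a family of sets, label the all-zeros world 1. For each set $S$ in the family, give label 0 to the subcube that hides $S$ and is zero elsewhere. A hitting set $H$ yields a halfspace $[\sum_{i\in H}x_i\le0]$ with no conflicts. Conversely, the negative weights of any halfspace with no conflicts form a hitting set. Thus properly learning halfspaces with $k$ negative weights in time $f(k)\,\mathrm{poly}(n,1/\epsilon)$ would give a randomized fixed-parameter algorithm for Hitting Set, which is W[2]-complete.

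Theorem 2.4 also applies to halfspaces with any number of negative weights, provided that they have a margin. The worlds below are not normalized to unit length.

**Corollary 2.6 (Halfspaces with a Margin)** *Let $c=[w\cdot x>\theta]$, where $\|w\|_2\le1$ and $|w\cdot x-\theta|>\gamma$ on the support of $D$. Given $\gamma$, conflict rate $\epsilon$ is attainable under every masking process in time $(16d)^{d^2/\gamma^2}\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$, where $d=2\lceil\log(8/\epsilon)\rceil$. For fixed $\epsilon$ and $\delta$ this is $2^{O(1/\gamma^2)}\mathrm{poly}(n)$.*

**Proof** Let $N=\{i:w_i<-\gamma/d\}$, so that $|N|\le d^2/\gamma^2$. Consider changing the true world of a small observation into $\pi_N(\rho,b)$. Only hidden attributes with $-\gamma/d\le w_i<0$ can move $w\cdot x$ toward the wrong label. Together they move it by at most $\gamma$, so the label is preserved. Hence $N$ orients $P$, and Theorem 2.4 and Lemma 2.1 apply. □

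## 3 The dependence on k is nearly optimal.

For halfspaces, Theorem 7.12 would remove the dependence on $k$ altogether. Its proof gives weights $U_i$ and $V_i$ to the literals $X_i$ and $\neg X_i$, and minimizes $\sum_i(U_i+V_i)$ subject to separating the completed examples with margin 1. It then relies on the claim that $U_iV_i=0$ at the optimum. This claim is incorrect.

**Example 3.1:** Observe $(0,0,0)$ and $(1,0,0)$ with label 0, observe $(0,1,0)$ and $(1,1,0)$ with label 1, and observe $(*,0,1)$ once with each label. All six observations can arise from $[2x_1+4x_2+2x_3\ge3]$. The completion sets both literals of a hidden attribute equal to the label.

Take $U_1=V_1=U_3=1$, $U_2=2$, and $V_2=V_3=0$. Every completed negative example has weighted sum 1, and every completed positive example has weighted sum 3. This is a feasible solution of cost 5. In any feasible solution, the last two observations force $U_1+V_1\ge2$, and the first four force $U_2-V_2\ge2+|U_1-V_1|$. So every solution with $U_1V_1=0$ costs at least 6.

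We will show that no other algorithm can repair this. We construct observations of a halfspace such that *any* Boolean function with few conflicts reveals a good assignment to a given formula.

In this section we identify a world with its set of true attributes, and write $x+a$ for $x\cup\{a\}$. Our halfspaces are $[f>0]$, where
$$f(x)=-3+\sum_{i\in x}w_i$$
and all weights are even integers. Thus $f$ is always odd.

A *gadget* is a list of observations together with three weight vectors, one for each *state* $s\in\{1,2,3\}$. These define linear functions $f_s$ and halfspaces $c_s$. An observation is *valid* if it conflicts with none of $c_1,c_2,c_3$. Attributes not mentioned in an observation are observed to be 0. We say that $h$ *fits* a list of observations if it conflicts with none of them.

**Lemma 3.1 (Linking Two Worlds)** *Let $\chi:\{1,2,3\}\to\{\pm1\}$, and let $x$ and $y$ differ in at most three attributes. Suppose that in each state $s$:*

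- *$f_s(x)$ has sign $\chi(s)$, $f_s(y)$ has sign $-\chi(s)$, and both have absolute value at most 29;*
- *changing any one of the differing attributes from its value in $x$ to its value in $y$ changes $f_s$ by a nonzero amount of sign $-\chi(s)$.*

*Then we can add four new attributes, with even weights of absolute value at most 88, and at most 30 valid observations, each hiding at most three attributes, so that every $h$ fitting them has $h(x)\ne h(y)$.*

**Proof** For each $\beta\in\{0,1\}$ we use two new attributes $a,a'$ and at most 15 observations to force $\beta\in\{h(x),h(y)\}$.

Let $Q$ be the smallest subcube containing $x$ and $y$. In each state, $f_s$ attains its maximum and minimum on $Q$ at $x$ and $y$, in some order. Each extreme differs by at least 2 from the value at every other point of $Q$. Define
$$\Delta_s=\begin{cases}1-\max_Qf_s&\text{if }\beta=1,\\-1-\min_Qf_s&\text{if }\beta=0.\end{cases}$$
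This number is even, and $|\Delta_s|\le28$. In state $s$, give $a$ weight $-60\chi(s)$ and give $a'$ weight $60\chi(s)+\Delta_s$.

Let $Q',x',y'$ be obtained from $Q,x,y$ by adding both $a$ and $a'$. In each state, exactly one point of $Q'$ has label $\beta$, and it is $x'$ or $y'$. Moreover, $c_s(x')=c_s(x)$ and $c_s(y')=c_s(y)$. Include $Q'$ with label $\beta$, and include each of its at most six other points with label $1-\beta$. These observations are valid, and they force $\beta\in\{h(x'),h(y')\}$.

Since $29+28<60$, the value $f_s(x+a)$ has sign $-\chi(s)$ and $f_s(y+a')$ has sign $\chi(s)$. So in every state the labels alternate along each of the paths
$$x,\ x+a,\ x'\qquad\text{and}\qquad y,\ y+a',\ y'.$$
Include each of these four edges once with each label. Then $h$ must alternate too, giving $h(x)=h(x')$ and $h(y)=h(y')$. □

Links force two worlds to have opposite labels. To encode satisfiability we also need to forbid two worlds from both having label 1, while allowing both to have label 0.

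**Lemma 3.2 (The Exclusion Gadget)** *There is a gadget with attributes $e_1$ and $e_2$, whose weights in the three states are $(4,-2,-2)$ and $(-2,4,-2)$, such that no $h$ fitting it has $h(\{e_1\})=h(\{e_2\})=1$. It has 151 further attributes and at most 1184 observations. All observations are valid and hide at most three attributes, and all weights are even and have absolute value at most 88.*

**Proof** Add an attribute $e_3$ with weights $(4,2,-2)$. For $i=1,2,3$, add an attribute $p_i$ with weight 10 in state $i$ and $-20$ in the other states, and an attribute $q_i$ with the opposite weights. Let $\chi_i(s)$ be $1$ if $s=i$, and $-1$ otherwise.

Call the subsets of $\{e_1,e_2,e_3\}$ *corners*, and write them as strings of three bits. Each corner $t$ has $-9\le f_s(t)\le5$. Hence $f_s(t+p_i)$ has sign $\chi_i(s)$, $f_s(t+q_i)$ has sign $-\chi_i(s)$, and both have absolute value at most 29. Removing $p_i$ and adding $q_i$ each change $f_s$ with sign $-\chi_i(s)$.

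We may therefore link $t+p_i$ to $t+q_i$ by Lemma 3.1, for every $t$ and $i$. Given $h$ that fits the gadget, say that $t$ *claims* $i$ if $h(t+p_i)=1$, or equivalently $h(t+q_i)=0$. We now enforce three rules.

*(a) Corners that differ only in $e_i$ either both claim $i$ or neither does.* The weights of $e_1,e_2,e_3$ have signs $\chi_1,\chi_2,-\chi_3$, respectively. So we can name the two corners $t,t'$ in such a way that passing from $t$ to $t'$ changes $f_s$ with sign $-\chi_i(s)$ in every state. Link $t+p_i$ to $t'+q_i$.

*(b) If $t$ claims $i$, then $h(t)=c_i(t)$.* If $c_i(t)=0$, include the edge $\{t,t+p_i\}$ with label 0. If $c_i(t)=1$, include the edge $\{t,t+q_i\}$ with label 1. The observation is valid, since $t$ has this label in state $i$ and the other endpoint has it in the other states.

*(c) Every corner claims some state.* Include, with label 1, the subcube obtained from $t$ by hiding $p_1,p_2,p_3$. This is valid because $c_s(t+p_s)=1$. Include with label 0 its four points that contain at least two of the $p_i$; at these, $f_s\le5+10-20<0$. Likewise, include with label 0 the subcube obtained by hiding $q_1,q_2,q_3$, which is valid because $c_s(t+q_s)=0$. Include with label 1 its four points that contain at least two of the $q_i$; at these, $f_s\ge-9-10+20>0$. If $h(t)=0$, the first subcube forces a claim. If $h(t)=1$, the second does.

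There are $24+12=36$ links. This gives $7+36\cdot4=151$ further attributes and at most $36\cdot30+24+80=1184$ observations. We will use the following labels.

| corner | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|
| 100 | 1 | 0 | 0 |
| 010 | 0 | 1 | 0 |
| 001 | 1 | 0 | 0 |
| 111 | 1 | 1 | 0 |

Suppose $h(100)=h(010)=1$. By (b), corner 100 claims neither 2 nor 3, and corner 010 claims neither 1 nor 3. The three rules now give the following.

1. Corner 110 claims neither 2 (by 100) nor 1 (by 010), so it claims 3. Then 111 claims 3, so $h(111)=0$. Thus 111 claims neither 1 nor 2.
2. Corner 101 claims neither 3 (by 100) nor 2 (by 111), so it claims 1. Then 001 claims 1, so $h(001)=1$.
3. Corner 011 claims neither 3 (by 010) nor 1 (by 111), so it claims 2. Then 001 claims 2, so $h(001)=0$.

The last two conclusions contradict each other. □

**Lemma 3.3** *From a 3-CNF $\varphi$ with $m$ clauses we can construct in polynomial time an explicit distribution of labeled observations on $n\le500m$ attributes, each hiding at most three attributes, such that:*

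1. *if $\varphi$ is satisfiable, the distribution arises from a halfspace of the above form, with weights of absolute value at most 88;*
2. *from any $h$ of conflict rate at most $\epsilon$, we can obtain with $O(m)$ evaluations an assignment that violates at most a $4000\epsilon$ fraction of the clauses.*

**Proof** Create attributes $u_z,u_{\neg z}$ for each variable $z$ that occurs in $\varphi$, and an attribute $v_{j,\ell}$ for each literal $\ell$ of each clause $j$. The two attributes of a variable form a *group*, as do the attributes of a clause.

For each group, include with label 1 the subcube that hides the group. Include with label 0 every point of this subcube that is not a singleton. For each $v_{j,\ell}$, add an exclusion gadget with $e_1=v_{j,\ell}$ and $e_2=u_{\neg\ell}$, and with all its other attributes new. There are at most $6m+3m+3\cdot151m\le500m$ attributes.

Let $O_j$ list the observations of clause $j$'s group, of its variables' groups, and of its exclusion gadgets. Then $|O_j|\le6+9+3\cdot1184<4000$. The distribution picks $j$ uniformly, and then a uniform member of $O_j$.

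Given a satisfying assignment, select $u_\ell$ for each true literal $\ell$. In each clause $j$, select exactly one $v_{j,\ell}$ with $\ell$ true. Give the selected attributes weight 4 and the other group attributes weight $-2$. In each group's subcube, only the selected singleton has label 1. In each gadget at most one of $e_1,e_2$ is selected, so their weights match one of the three states. Use that state's weights for the gadget's other attributes. The resulting halfspace fits every observation.

Conversely, given $h$, set $z=h(\{u_z\})$. Suppose $h$ fits $O_j$. The clause group gives a literal $\ell$ with $h(\{v_{j,\ell}\})=1$. The gadget gives $h(\{u_{\neg\ell}\})=0$, and the variable group then gives $h(\{u_\ell\})=1$. So $\ell$ is true and clause $j$ is satisfied. Each violated clause therefore contributes at least $1/(4000m)$ to the conflict rate. □

**Assumption 3.4** For no constant $a<1$ can a randomized algorithm decide satisfiability of 3-CNF formulas with $m$ clauses in time $2^{O(m^a)}$.

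We also use the PCP theorem of Dinur (2007), in the following form. There are a constant $\gamma_0>0$ and a polynomial-time map from 3-CNFs with $m$ clauses to 3-CNFs with $m\,\mathrm{polylog}\,m$ clauses. It takes satisfiable formulas to satisfiable formulas, and unsatisfiable formulas to formulas in which every assignment violates at least a $\gamma_0$ fraction of the clauses.

**Theorem 3.5 (Near-Optimality for Arbitrary Hypotheses)** *There is a constant $\epsilon_0>0$ for which the following holds. Consider learning halfspaces to conflict rate $\epsilon_0$, with confidence $2/3$ and by arbitrary circuits, when the label is never hidden and at most three attributes are hidden per observation. Under Assumption 3.4, for all constants $a<1$ and $\kappa>0$, no algorithm runs in*

1. *time $2^{O(k^a)}\mathrm{poly}(n)$ for halfspaces with at most $k$ negative weights;*
2. *polynomial time for halfspaces with at most $(\log n)^{1+\kappa}$ negative weights; or*
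3. *time $2^{O(\gamma^{-2a})}\mathrm{poly}(n)$ for halfspaces of margin $\gamma$, in the sense of Corollary 2.6.*

*Moreover, a polynomial-time algorithm for all halfspaces would imply $\mathrm{NP}=\mathrm{RP}$.*

**Proof** Take $\epsilon_0=\gamma_0/8000$. Given a formula with $m$ clauses, apply Dinur's map and then Lemma 3.3, so that $n\le m\,\mathrm{polylog}\,m$. Run the learner, stopping it at its time bound. Accept if it returns a circuit whose assignment violates less than a $\gamma_0$ fraction of the clauses. Unsatisfiable formulas are never accepted, and satisfiable formulas are accepted with probability at least $2/3$. This proves the final statement.

For (1), take $k=n$. For (3), note that $|f|\ge1$ and $\|w\|_2\le88\sqrt n$, so we may take $\gamma=1/(89\sqrt n)$. In both cases the test runs in time $2^{O(n^a)}\mathrm{poly}(n)$. For (2), pad the observations with zeros to $2^{\lceil n^a\rceil}$ attributes, where $a=1/(1+\kappa)$. The target has at most $n$ negative weights, which is now within the allowed number, and the same time bound results. Since $n^a=O(m^{(1+a)/2})$, each case contradicts Assumption 3.4. □

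Under Assumption 3.4, the number of negated attributes that can be tolerated in general is thus $(\log n)^{1\pm o(1)}$. We have not determined the lower-order factors.

## 4 Classes closed under conjunction.

Theorem 2.5 learns read-once CNF formulas of constant width that have few negative literals. The chapter asks about the whole class. We answer with a converse to Theorem 7.11 that depends only on a closure property.

**Definition 4.1** A class is *conjunctive* if it is closed under one-to-one renaming of attributes, and under conjunction of two members on disjoint sets of attributes. A function is *antitone* if it is nonincreasing in every attribute. It is a *term* if its positive worlds form a subcube or the empty set.

The following assumption is due to Daniely and Shalev-Shwartz (2016). A random $K$-CNF has independent clauses, each uniform among the clauses on $K$ distinct variables.

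**Assumption 4.2** There is a function $\lambda(K)\to\infty$ such that no randomized polynomial-time algorithm refutes random $K$-CNFs with $v$ variables and $v^{\lambda(K)}$ clauses. To *refute* is to accept every satisfiable formula with probability at least $3/4$, while rejecting a $1-o(1)$ fraction of random formulas with probability at least $3/4$.

**Theorem 4.3 (Dichotomy for Conjunctive Classes)** *Under Assumption 4.2, a conjunctive class is efficiently consistently learnable if and only if it is PAC-learnable and its members are all monotone, all antitone, or all terms.*

**Proof** *Sufficiency.* The monotone case is Theorem 2.5 with $k=0$. Complementing all attributes gives the antitone case.

For terms, draw $m=O((n+\log(1/\delta))/\epsilon)$ observations. There are only $3^n+1$ terms, so by a union bound it suffices to find one that fits the sample. If no observation has label 1, return the constant 0. Otherwise, let $U$ be the set of attributes hidden in every positive observation. Let $\tau$ conjoin the literals on attributes outside $U$ that are never observed false in a positive observation.

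For each $\alpha\in\{0,1\}^U$, the term $\tau\wedge[x_U=\alpha]$ fits all positive observations. At least one of these terms implies the target, and so also fits all negative observations. Their positive sets are disjoint, so each negative observation conflicts with at most one of them. Trying $\min(2^{|U|},m+1)$ values of $\alpha$ therefore succeeds.

*Necessity.* Consistent learning implies PAC learning, using the mask that hides nothing. Suppose that $C$ has a member that is not monotone, one that is not antitone, and a member $f$ that is not a term.

The positive set of $f$ is not closed under flipping all the attributes that vary on it, since otherwise it would be a subcube. So there are positive worlds $p$ and $o$ and an attribute $i$ such that $p_i\ne o_i$, and flipping attribute $i$ of $p$ gives a negative world $p'$.

Both a positive and a negative literal occur as restrictions of members of $C$. After renaming, there is thus an $f'\in C$ that shares only attribute $i$ with $f$, and that equals $[x_i=o_i]$ under some setting of its other attributes. Extend $p,p',o$ by that setting. Put $g_1=f$, $g_0=f'$, $p^1=p$, and $p^0=p'$. On this constant-size block of attributes, $p^0$ and $p^1$ are adjacent, and
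$$g_0(o)=g_1(o)=1,\qquad g_\sigma(p^\alpha)=[\alpha=\sigma]\quad\text{for }\alpha,\sigma\in\{0,1\}.$$

Given a $K$-CNF on $v$ variables, use one block per variable. For a set $I$ of $K$ variables and $\alpha\in\{0,1\}^I$, let $x(I,\alpha)$ have $p^{\alpha_j}$ in each block $j\in I$, and $o$ in every other block. These $2^K$ worlds form a subcube $Q_I$. Describe a clause by its variables $I$ and its falsifying assignment $\alpha$. To produce an observation, pick a uniform clause $(I,\alpha)$ of the formula. With equal probability, output $Q_I$ with label 1 or $x(I,\alpha)$ with label 0.

If $\sigma$ satisfies the formula, let $c$ be the conjunction over all $j$ of $g_{\sigma_j}$ applied to block $j$. Then $c\in C$, and $c(x(I,\alpha))=1$ exactly when $\alpha=\sigma|_I$. So the observations arise from $c$.

Run a supposed efficient learner with $\epsilon=2^{-K-2}$ and $\delta=1/4$, stopping it at its time bound. Say that $h$ *misses* a clause if it conflicts with either of that clause's observations. Accept if the learner returns a circuit that misses at most a $2^{-K-1}$ fraction of the clauses. Satisfiable formulas are accepted with probability at least $3/4$.

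Now fix any $h$ and any $I$. If $h$ vanishes on $Q_I$, it misses every clause on $I$. Otherwise $h(x(I,\alpha))=1$ for some $\alpha$, and $h$ misses that clause. Hence $h$ misses a random clause with probability at least $2^{-K}$. By Hoeffding's inequality, it passes the test on a random formula with $m$ clauses with probability at most $\exp(-2m4^{-K-1})$.

The learner's output has length $O_K(v^a)$, where $a$ does not depend on $K$. Choose $K$ with $\lambda(K)\ge a+1$. By a union bound, for a $1-o(1)$ fraction of random formulas, no circuit of that length passes the test. This contradicts Assumption 4.2. □

Read-once 2-CNF formulas form a conjunctive class containing $x$, $\neg x$, and $x\vee y$. Under Assumption 4.2, then, **read-once $r$-CNF is not efficiently consistently learnable for any $r\ge2$, by any hypotheses.** The same conclusion holds for Horn 2-CNF and for solution sets of linear systems over $\mathbb F_2$.

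## 5 Attributes without a direction.

Theorem 2.5 requires each exceptional attribute to act in one direction only. Without any such requirement, a constant conflict rate is still attainable. Improving that constant, even with just one unrestricted attribute, would solve a long-standing problem about complete examples.

**Theorem 5.1 (The Rate One Third)**

1. *Every PAC-learnable class can be efficiently learned to conflict rate $1/3+\epsilon$ under every masking process.*
2. *There is a PAC-learnable class, monotone in all attributes but one, with the following property. If it can be efficiently learned to conflict rate $1/3-\gamma$ for some constant $\gamma>0$, then intersections of two halfspaces on the Boolean cube are PAC-learnable.*

**Proof** For (1), let $u$ be the probability of a labeled observation with no hidden attributes, and $u'$ that of any other labeled observation. Repeating Fit$(\emptyset,\emptyset)$ with $d=0$ and $\eta=\epsilon/2$ gives a hypothesis of conflict rate at most $u'+\epsilon/2$. The parity of all attributes abstains whenever an attribute is hidden, and so does its complement. One of these two has conflict rate at most $u/2$. Since $u+u'\le1$, we have $\min(u',u/2)\le1/3$. Estimate the three rates to within $\epsilon/4$ and return the best hypothesis.

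For (2), take the functions $c(z,y)=g_y(z)$, where $y$ is one attribute and $g_0,g_1$ are monotone halfspaces. They are PAC-learnable by splitting the sample on $y$. Arbitrary halfspaces become monotone when we append the complements of the attributes, and complementing the label exchanges intersections with unions. It thus suffices to learn $g_0\vee g_1$. By the boosting theorem of Schapire (1990), a constant advantage under every distribution is enough.

If either label has probability greater than $(1+\gamma)/2$, a constant hypothesis has such an advantage. Otherwise we can efficiently sample $z$ conditioned on either label. With probability $1/3$, draw a positive $z$ and output $(z,*)$ with label 1. With probability $2/3$, draw a negative $z$ and a uniform $y$, and output $(z,y)$ with label 0. These observations arise from $c$.

Given $h$, predict $h(z,0)\vee h(z,1)$. Let $\alpha$ and $\beta$ be the error rates of this prediction on positive and negative examples. The conflict rate of $h$ is at least $\frac13\alpha+\frac23\cdot\frac\beta2$. If it is at most $1/3-\gamma$, then $\alpha+\beta\le1-3\gamma$. The prediction error is then at most $\frac{1+\gamma}2(1-3\gamma)\le\frac12-\gamma$. Testing this predictor against the two constants gives the required weak learner. □

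## Notes

The model of consistent learning and the theorem for monotone classes are due to Michael (2007, 2010), building on Rubin (1976). Learnability of terms is also stated by Michael (2007); we included a proof for completeness. That paper lists $k$-CNF and linear thresholds as learnable too. In the model of Definition 7.4, Theorems 4.3 and 3.5 rule this out under their respective assumptions. The chapter already reports a gap in the argument of Michael (2010) for read-once CNF.

Boros, Ibaraki, and Makino (1999) studied the complexity of fitting data with missing bits by functions from various classes, including threshold functions and unrestricted functions. Their results and Theorems 7.13–7.15 are the closest predecessors of Section 3. In those results, the function sought belongs to the class assumed to fit the data. In Lemma 3.3 the data come from a halfspace, while the hypothesis is unrestricted.

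Algorithm 1 combines two known techniques. The doubling of weights is the multiplicative weights method (Littlestone and Warmuth, 1994), which Brönnimann and Goodrich (1995) applied to hitting sets. Drawing a random set in the hope that it contains a small unknown set is random separation (Cai, Chan, and Chan, 2006). Lemma 2.1 uses pairwise independent hashing, following Carter and Wegman (1979). The argument from short hypotheses to refutation in Theorem 4.3 follows Daniely, Linial, and Shalev-Shwartz (2014) and Daniely and Shalev-Shwartz (2016).

We do not assume the Exponential Time Hypothesis. See Brunner et al. (2026) for its status, and for lower bounds that combine an assumption like Assumption 3.4 with Dinur's theorem. Theorem 5.1(2) is a reduction from a problem for which we know of neither a polynomial-time algorithm nor a hardness proof for arbitrary hypotheses. Alman, Patel, and Servedio (2026) give a $2^{\tilde O(\sqrt n)}$-time algorithm for it.
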